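# Universality of the Values of Proto-Derivatives in Strongly Convex Programs with Nonunique Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Mangasarian-Fromovitz constraint qualification, the solution of a smooth, strongly convex parameterized program is unique, but its proto-derivative can be set-valued. We determine which sets occur. With $d$ parameters besides the tilt, the linear images of the values in nonzero parameter directions are exactly the nonempty compact connected semialgebraic sets of dimension less than $d$. For constraints affine in the decision variables, these values themselves are exactly the nonempty connected finite unions of polytopes of dimension less than $d$ that lie in a hyperplane. All values are contractible if the gradients of the active constraints, with respect to variables and parameters together, are independent. A single linear relation already allows every finite connected simplicial complex. For rational quadratic data, membership in a value is NP-complete, and B-differentiability of the solution is complete for the universal theory of the reals.

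## 1 Introduction

Let $f_0,\dots,f_m$ be $C^2$ functions on $\mathbb R^n\times\mathbb R^d$, and consider the program

$$\text{minimize } f_0(x,w)-\langle v,x\rangle\quad\text{subject to}\quad G(x,w):=(f_1(x,w),\dots,f_m(x,w))\in K,\tag{1}$$

where $K=\mathbb R^s_-\times\{0\}^{m-s}$. Write $S(w,v)$ for the set of points $x$ that satisfy the Karush-Kuhn-Tucker conditions with some multiplier vector. We assume throughout that $0\in S(0,0)$ and that the Mangasarian-Fromovitz constraint qualification holds at the origin. Constraints inactive there are discarded, so $G(0,0)=0$.

We call the program *strongly convex* if, in addition, $f_0(\cdot,w)$ is strongly convex uniformly in $w$, the inequality constraints are convex in $x$, and the equality constraints are affine in $x$. Near the origin, $S(w,v)$ is then the unique optimal solution, and it depends continuously on $(w,v)$. The program is *linearly constrained* if all constraints are affine in $x$. Their coefficients may depend on $w$.

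Levy and Rockafellar [13] proved, with no uniqueness assumption on the multipliers, that $S$ has a proto-derivative $S'$ at the origin. In the strongly convex case, $S'(w',v')$ consists of all limits of $S(t_kw_k,t_kv_k)/t_k$ as $t_k\downarrow0$ and $(w_k,v_k)\to(w',v')$. Their formula for this set is a union over a polytope of dual vectors. We ask whether strong convexity forces the union to be simple: convex, piecewise linear, topologically trivial, or at least easy to evaluate.

Under a constant rank condition the solution is piecewise smooth, and $S'$ is single-valued and piecewise linear (Ralph and Dempe [15]). Without that condition, directional derivatives still exist [7], [17], but the solution need not be Lipschitz continuous [16], and its directional derivative need not be continuous in the direction [17]. Later work [2], [8] weakened the constraint qualification behind the formula of [13] and extended it to more general systems. We know of no earlier description of the sets that the formula can produce, and of no lower bound on the cost of evaluating it.

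We show that none of these simplifications holds in general. Theorems 3.4 and 3.5 characterize the values in nonzero directions $w'$, with the exact number of parameters. The first does so up to a linear map, and the second does so without one for linearly constrained programs. Theorem 3.7 identifies the least degeneracy that permits nontrivial topology. Theorem 4.1 gives the complexity bounds. The characterizations concern individual values of $S'$, not the multifunction as a whole. Every program we construct asks for the nearest point in a convex set.

The closest precedents are in inverse parametric optimization. Baes, Diehl and Necoara [1] realize continuous maps through convex programs with general data. Hempel, Goulart and Lygeros [9] realize piecewise affine maps through parametric linear programs, and we borrow their use of differences of convex functions. Reduction to quadratic equations is familiar from universality theorems such as [11] and [14]. The use of resolution of singularities to describe images of balls and cubes is also known; see Carbone and Fernando [6].

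## 2 Proto-derivatives

Proto-differentiability of $S$ at the origin means that the sets $t^{-1}\operatorname{gph}S$ converge in the Painlevé-Kuratowski sense as $t\downarrow0$. The limit is the graph of $S'$.

All derivatives of the data are evaluated at the origin, and $N_K$ denotes the normal cone to $K$. Put $z=-\nabla_xf_0$ and

$$Y=\{y\in N_K(0):\nabla_xG^*y=z\},\qquad Y(q)=\{y\in Y:\nabla_wG^*y=q\}.$$

The constraint qualification makes the multiplier set $Y$ a nonempty polytope. Let $D(w')$ be the face of the polytope $\nabla_wG^*Y\subset\mathbb R^d$ on which $\langle\cdot,w'\rangle$ is maximal. For a fixed direction $(w',v')$, write $u'=(x',w')$ and

$$c_i(u')=\tfrac12\langle u',\nabla^2f_i\,u'\rangle,\qquad c=(c_1,\dots,c_m),\qquad \Lambda_y(x')=c_0(u')+\langle y,c(u')\rangle-\langle v',x'\rangle .$$

Theorems 3.1 and 3.2 of [13] state that $S$ is proto-differentiable, and that $x'\in S'(w',v')$ if and only if $\nabla Gu'\in K$ and there exist $q,y,y'$ and $y_0'\in\mathbb R$ with

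$$\begin{gathered}\langle(z,q),u'\rangle=0,\qquad y\in\operatorname*{argmax}_{\tilde y\in Y(q)}\langle\tilde y,c(u')\rangle,\\ y'\in N_K(\nabla Gu'),\qquad \nabla\Lambda_y(x')+\nabla_xG^*y'=y_0'z.\end{gathered}\tag{2}$$

Apply linear programming duality to the maximization in (2). The condition becomes the existence of $y,y',y_0'$ and $\zeta\in\mathbb R^{n+d}$ with

$$\begin{gathered}\nabla_xG^*y=z,\qquad y,\,y'\in N_K(\nabla Gu'),\qquad y\in N_K\big(c(u')+\nabla G\zeta\big),\\ \nabla\Lambda_y(x')+\nabla_xG^*y'=y_0'z.\end{gathered}\tag{3}$$

For strongly convex programs, (2) describes a family of minimax problems. They are similar to the auxiliary problem used for directional derivatives in [4], [17].

**Proposition 2.1** *Suppose the program is strongly convex. Let $T$ be the set of $x'$ that maximize $\langle z,x'\rangle$ subject to $\nabla G\,(x',w')\in K$. Then*

$$X(q)=\operatorname*{argmin}_{x'\in T}\ \max_{y\in Y(q)}\Lambda_y(x')$$

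*defines a continuous semialgebraic map on $D(w')$, and $S'(w',v')=X(D(w'))$.*

**Proof.** The dual of the linear program defining $T$ minimizes $-\langle\nabla_wG^*y,w'\rangle$ over $Y$. Hence $T$ is nonempty. Moreover, for $q\in\nabla_wG^*Y$, the conditions $\nabla Gu'\in K$ and $\langle(z,q),u'\rangle=0$ together say exactly that $x'\in T$ and $q\in D(w')$.

The normal cone to the polyhedron $T$ at $x'$ consists of the vectors $\nabla_xG^*y'-y_0'z$ with $y'\in N_K(\nabla Gu')$ and $y_0'\in\mathbb R$. The remaining conditions in (2) therefore say that $x'$ minimizes the convex function $\max_{y\in Y(q)}\Lambda_y$ over $T$.

This function is strongly convex uniformly in $q$. It is jointly continuous in $(x',q)$, because the sections $Y(q)$ vary continuously on their domain [20]. Its minimizer is thus unique and continuous in $q$. The minimizer is semialgebraic in $q$ by the Tarski-Seidenberg theorem. ∎

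Most of our examples have the following form. The variable is $x=(\xi,r)$ with $r=(r_1,\dots,r_J)$, the constraint indices are divided into nonempty groups $I_1,\dots,I_J$, and

$$f_0(x)=\tfrac12|x|^2+\sum_jr_j,\qquad f_i(x,w)=Q_i(\xi,w)+\langle a_i,w\rangle-r_j\le0\quad(i\in I_j).\tag{4}$$

Each $Q_i$ is a quadratic form in $(\xi,w)$ that is convex in $\xi$. Increasing the $r_j$ gives strictly feasible points, and the origin is optimal for $(w,v)=(0,0)$. So (4) is a strongly convex program.

**Proposition 2.2** *In (4), let $I_j(w')$ consist of the $i\in I_j$ that maximize $\langle a_i,w'\rangle$, and let $v'_\xi$ be the $\xi$-component of $v'$. Then $(\xi',r')\in S'(w',v')$ if and only if $r_j'=\max_{i\in I_j}\langle a_i,w'\rangle$ for all $j$ and, for some $b\in\mathbb R^d$, the point $\xi'$ minimizes*

$$\tfrac12|\xi|^2-\langle v_\xi',\xi\rangle+\sum_j\max_{i\in I_j(w')}\big[Q_i(\xi,w')+\langle a_i,b\rangle\big].\tag{5}$$

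**Proof.** We go through (3). The set $Y$ consists of the $y\ge0$ with $\sum_{i\in I_j}y_i=1$ for each $j$. The inclusion $y\in N_K(\nabla Gu')$ gives the stated value of $r'$ and confines the support of $y$ to the sets $I_j(w')$.

Let $b$ be the $w$-component of $\zeta$. The inclusion involving $\zeta$ says that, within each group, $y$ is supported on the maximizers of $Q_i(\xi',w')+\langle a_i,b\rangle$. It suffices to compare indices in $I_j(w')$, since adding a large multiple of $w'$ to $b$ takes care of the others.

The $\xi$-component of the last equation in (3) is now the optimality condition for (5). Its $r$-components can always be satisfied: take $y_0'$ large and $y_i'=(r_j'-v'_{r_j}+y_0')y_i$ for $i\in I_j$. ∎

## 3 Universality Theorems

Proposition 2.2 leads us to ask which sets a minimizer can trace as $b$ varies. Call $F:\mathbb R^e\to\mathbb R^k$ *representable* if $F(b)=L\xi(b)$, where $L$ is linear and

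$$\xi(b)=\operatorname*{argmin}_{\xi\in\mathbb R^N}\Big\{\tfrac12|\xi|^2+\max_i\big[g_i(\xi)+\langle a_i,b\rangle\big]\Big\}\tag{6}$$

for finitely many vectors $a_i$ and convex polynomials $g_i$ of degree at most two. Such maps are continuous. Piecewise affine maps are understood to be continuous and to have finitely many pieces.

**Proposition 3.1** *Constant maps and sums of representable maps are representable. If $F$ is representable and $P$ is piecewise affine, then $F\circ P$ is representable with the same $N$ and $L$, each new polynomial being one of the $g_i$ plus a constant.*

**Proof.** A constant $p$ is obtained from the single polynomial $-\langle p,\xi\rangle$. For a sum, use separate groups of variables and write the sum of two maxima as a maximum of sums.

For the last assertion, write $\langle a_i,P(b)\rangle=A_i(b)-B_i(b)$ with $A_i$ and $B_i$ convex and piecewise affine. Adding $\sum_lB_l(b)$ to the objective does not change its minimizer in $\xi$. The maximum becomes

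$$\max_i\Big[g_i(\xi)+A_i(b)+\sum_{l\ne i}B_l(b)\Big].$$

This has the form required in (6), because a convex piecewise affine function is a maximum of affine functions. ∎

The next proof uses Hironaka's theorem [10] in the following form (see [5, Theorem 1.1]). For a real algebraic set $V$ there are a nonsingular real algebraic set $V'$ of the same dimension and a proper polynomial map $V'\to V$ whose image contains $V\setminus\operatorname{Sing}V$. The set $\operatorname{Sing}V$ is algebraic and has smaller dimension than $V$.

**Proposition 3.2** *Every nonempty compact semialgebraic set $Z\subset\mathbb R^k$ of dimension at most $e$ is a finite union of sets $F([-1,1]^e)$ with $F$ representable.*

**Proof.** By the finiteness theorem [3, Theorem 2.7.2], $Z$ is a finite union of sets $\{p:h_1(p)\ge0,\dots,h_l(p)\ge0\}$ with polynomials $h_i$. Each of these is the projection of the compact algebraic set $\{(p,\theta):\theta_i^2=h_i(p)\text{ for all }i\}$, whose dimension is at most $e$.

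Apply Hironaka's theorem to these algebraic sets, then to their singular sets, and so on. This expresses $Z$ as a finite union of sets $\pi(V)$, where $\pi$ is polynomial and $V$ is compact, nonsingular and of some dimension $e_0\le e$. By compactness, it suffices to show that every point of $V$ has a neighborhood $U$ in $V$ with $\pi(U)=F([-1,1]^{e_0})$ for a representable $F$. Unused arguments can then be added to $F$.

By translation and Proposition 3.1, we may assume that the point is $0$ and that $\pi(0)=0$. Near $0$, the set $V$ is defined by polynomial equations with independent gradients. Adjoin the components of $\pi$ as new variables, so that $\pi$ becomes a linear map $L$.

Next, in any monomial of degree at least three, replace a product $\xi_a\xi_b$ by a new variable $\xi_c$ and adjoin the equation $\xi_c-\xi_a\xi_b=0$. Finitely many such steps make all equations quadratic. Each step replaces $V$ by the graph of a polynomial over $V$ and keeps the gradients at $0$ independent.

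Complete the equations with $e_0$ linear functions. We obtain a map $H:\mathbb R^N\to\mathbb R^N$ of degree at most two, with $H(0)=0$ and $\nabla H(0)$ invertible, such that $V$ agrees near $0$ with $H^{-1}(\mathbb R^{e_0}\times\{0\})$. Using the local inverse of $H$ and a small $\delta>0$, put

$$\bar\xi(b)=H^{-1}(\delta b,0),\qquad b\in[-1,1]^{e_0}.$$

These points form a neighborhood $U$ of $0$ in $V$.

Choose $\rho>0$ so small that $\frac12|\xi|^2+\rho\langle\sigma,H(\xi)\rangle$ is convex for every $\sigma\in\{-1,1\}^N$. Then

$$|\xi|^2+\rho\,\|H(\xi)-(\delta b,0)\|_1$$

is an objective of the form (6). Its subdifferential at $\bar\xi(b)$ is

$$2\bar\xi(b)+\rho\,\nabla H(\bar\xi(b))^*[-1,1]^N.$$

Since $\rho$ does not depend on $\delta$, this set contains $0$ for all $b$ in the cube once $\delta$ is small enough. The minimizer is then $\bar\xi(b)$, as required. ∎

**Proposition 3.3** *Let $Z\subset\mathbb R^k$ be connected and equal to a finite union of sets $F_j([-1,1]^e)$. If all $F_j$ are representable, then $Z=F(\mathbb R^e)$ for a representable $F$. The same holds with "piecewise affine" in place of "representable."*

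**Proof.** If $e=0$, then $Z$ is a point. Suppose $e\ge1$. The sets $F_j([-1,1]^e)$ are compact and their union is connected. We can therefore list them, with repetitions, as $j=1,\dots,J$ so that consecutive sets meet. Choose points $p_j,p_j'$ in the cube with $F_j(p_j')=F_{j+1}(p_{j+1})$ for $j<J$.

Take piecewise affine maps $\ell_j\le u_j$ from $\mathbb R$ into the cube such that:

- both equal $p_j$ for $t\le-2$;
- they equal $(-1,\dots,-1)$ and $(1,\dots,1)$, respectively, for $|t|\le1$;
- both equal $p_j'$ for $t\ge2$.

With $t=b_1-4j$, define coordinatewise

$$P_j(b)=\max\big\{\ell_j(t),\ \min\{(t,b_2,\dots,b_e),\,u_j(t)\}\big\}.$$

This map sends the slab $|b_1-4j|\le2$ onto the cube. It equals $p_j$ to the left of the slab and $p_j'$ to the right. Set

$$F(b)=F_1(p_1)+\sum_{j=1}^J\big[F_j(P_j(b))-F_j(p_j)\big].$$

On the $j$th slab the earlier terms telescope and the later ones vanish, so $F=F_j\circ P_j$ there. Outside the slabs, $F$ equals $F_1(p_1)$ or $F_J(p_J')$. Hence $F(\mathbb R^e)=Z$. The map $F$ is piecewise affine if the $F_j$ are, and by Proposition 3.1 it is representable if they are. ∎

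We can now prove the main result.

**Theorem 3.4** *For $d\ge1$ and $Z\subset\mathbb R^k$, the following are equivalent:*

(a) *$Z$ is nonempty, compact, connected and semialgebraic, and $\dim Z\le d-1$.*

(b) *$Z=L\,S'(w',v')$ for some strongly convex program with $w\in\mathbb R^d$, some linear map $L$, and some direction $(w',v')$ with $w'\ne0$.*

*In* (b) *one can always take a program of the form* (4) *and $v'=0$.*

**Proof.** If $w'\ne0$, the polytope $D(w')$ lies in a hyperplane of $\mathbb R^d$. By Proposition 2.1, the set in (b) is a continuous semialgebraic image of this polytope. Such maps do not increase dimension, so (a) follows.

Conversely, assume (a). Propositions 3.2 and 3.3 give a representation (6) with $Z=\{L\xi(b):b\in\mathbb R^{d-1}\}$. Write $w=(\tau,\beta)\in\mathbb R\times\mathbb R^{d-1}$, and let $Q_i(\xi,\tau)$ be the quadratic form with $Q_i(\xi,1)=g_i(\xi)$. For any constant $\gamma$, consider the program (4) with the single group of constraints

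$$Q_i(\xi,\tau)+\langle a_i,\beta\rangle+\gamma\tau\le r.\tag{7}$$

For $w'=(1,0)$, every index belongs to $I_1(w')$. Proposition 2.2 gives

$$S'(w',0)=\{\xi(b):b\in\mathbb R^{d-1}\}\times\{\gamma\}.\tag{8}$$

The map $(\xi,r)\mapsto L\xi$ sends this set onto $Z$. ∎

For instance, two parameters suffice to produce an oval of an elliptic curve. One may also replace $\tau$ in (7) by a new variable $x_0$, add $\frac12x_0^2$ to the objective, and impose $x_0=\tau$. So the theorem remains true when $w$ enters only linearly, through the right-hand sides of the constraints.

For linearly constrained programs the characterization needs no auxiliary variables.

**Theorem 3.5** *For $n,d\ge1$ and $Z\subset\mathbb R^n$, the following are equivalent:*

(a) *$Z$ is a nonempty connected finite union of polytopes of dimension at most $d-1$, and $Z$ lies in an affine hyperplane.*

(b) *$Z=S'(w',v')$ for some strongly convex, linearly constrained program with $x\in\mathbb R^n$ and $w\in\mathbb R^d$, and some direction with $w'\ne0$.*

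**Proof.** Assume (b). Theorem 3.4 shows that $Z$ is nonempty, compact, connected and of dimension at most $d-1$. Since $\nabla^2_{xx}f_i=0$ for $i\ge1$, the vector $c(u')$ is affine in $x'$, and $\nabla\Lambda_y(x')$ is affine in $(x',y)$.

The graph of $N_K$ is the union of $2^s$ polyhedral cones, each the product of a face of $K$ and a face of its polar. Choosing one of these cones for each of the three inclusions in (3) gives a linear system. Thus $Z$ is a finite union of polyhedra, which are bounded because $Z$ is compact.

If $z\ne0$, the set $T$ of Proposition 2.1 lies in a hyperplane, and so does $Z$. If $z=0$, the constraint qualification gives $Y=\{0\}$, and $Z$ is a point. This proves (a).

Now assume (a). After an orthogonal change of variables, $Z=Z_0\times\{\gamma\}$ with $Z_0\subset\mathbb R^{n-1}$. Write $Z_0$ as a finite union of simplices. Each is the image of $[-1,1]^{d-1}$ under a piecewise affine map, namely the nearest point map onto $\{b\ge0:\sum b_i\le1\}$ followed by an affine map. By Proposition 3.3, $Z_0=F(\mathbb R^{d-1})$ with $F$ piecewise affine.

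Choose $\rho>\max_{p\in Z_0}\|p\|_\infty$. For $p\in Z_0$, the minimizer of $\frac12|\xi|^2+\rho\|\xi-p\|_1$ is $p$. Substitute $p=F(b)$ and apply Proposition 3.1. We obtain (6) with $N=n-1$, affine $g_i$, and $\xi(b)=F(b)$. The constraints (7) are then affine in $x$, and (8) equals $Z$. ∎

Thus every polygonal knot in $\mathbb R^3\times\{0\}$ is a value of the proto-derivative of a strongly convex quadratic program with four variables and two parameters. In Theorem 3.4, by contrast, auxiliary variables cannot be avoided. Their number cannot even be bounded in terms of $k$ and $d$.

**Proposition 3.6** *For each $n$ there is a number $\delta(n)$ with the following property. If the arc $\{(t,t^l):0\le t\le1\}$ is a linear image of a value of $S'$ for a program with $n$ variables, then $l\le\delta(n)$.*

**Proof.** Choose cones in (3) as in the preceding proof, and eliminate $\zeta$, $y'$ and $y_0'$. Two conditions remain:

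- the vector of monomials of degree at most two in $x'$ lies in a certain polyhedron;
- for some $y$ in a certain polytope, $-\nabla\Lambda_y(x')$ lies in a certain polyhedral cone in $\mathbb R^n$.

The vector $\nabla\Lambda_y(x')$ is affine in $y$, and for fixed $y$ it is affine in $x'$. By Carathéodory's theorem, each $x'$ satisfies these conditions using a number of generators of the three sets that is bounded in terms of $n$. Hence every value is a finite union of members of one semialgebraic family that depends only on $n$.

By quantifier elimination, the linear images of these members in the plane are described by polynomials of degree at most some $\delta(n)$. An image with empty interior is covered by the zero sets of the nonzero polynomials in its description. One such polynomial therefore vanishes at infinitely many points of the arc. It is divisible by $p_2-p_1^l$, so $l\le\delta(n)$. ∎

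Our constructions so far allow many linear relations among the full gradients $\nabla f_1,\dots,\nabla f_m\in\mathbb R^{n+d}$. There are no such relations if, for example, every constraint has its own right-hand side parameter. The next theorem shows that exactly one relation is needed to obtain every topological type.

**Theorem 3.7** (a) *If the program is strongly convex and $\nabla f_1,\dots,\nabla f_m$ are linearly independent in $\mathbb R^{n+d}$, then every value of $S'$ is contractible.*

(b) *Let $\Delta$ be a finite connected simplicial complex with $N\ge1$ vertices, realized as a union $|\Delta|$ of faces of the unit simplex $\Sigma\subset\mathbb R^N$. There is a strongly convex, linearly constrained program in which $\nabla f_1,\dots,\nabla f_m$ have rank $m-1$ and $S'(w',0)=|\Delta|\times\{0\}$ for some $w'$.*

**Proof.** (a) Each nonempty $Y(q)$ is a single point. By Proposition 2.1, $S'(w',v')$ is the image of the polytope $\{y\in Y:\nabla_wG^*y\in D(w')\}$ under the continuous map $y\mapsto\operatorname{argmin}_T\Lambda_y$. The fiber over $x'$ is given by $-\nabla\Lambda_y(x')\in N_T(x')$. It is convex, because $\nabla\Lambda_y(x')$ is affine in $y$.

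The image is compact and semialgebraic, hence triangulable. By Smale's theorem [19], a continuous surjection between compact connected polyhedra with contractible, locally contractible fibers induces isomorphisms on all homotopy groups. The image is therefore contractible, by Whitehead's theorem.

(b) Using a spanning tree, number the vertices so that each $i<N$ is joined by an edge to a larger vertex. Let $\Pi$ be the nearest point map onto $\Sigma$. Since $\Pi(p)_i=\max\{p_i-\theta,0\}$ for some $\theta\ge\max_jp_j-1$, we have

$$\Pi(p)_i>0\quad\Longrightarrow\quad p_i>\max_jp_j-1.\tag{9}$$

Put $\eta=(1,2,\dots,N)$, $\kappa=5N$, $R=2\kappa N^2$ and $C=R(R+2)$.

For each nonempty face $\sigma\in\Delta$, with largest vertex $i_0$, choose an increasing edge path in $\Delta$ from $i_0$ to $N$. Define $\nu^\sigma\in[-R,0]^N$ by

$$\nu_i^\sigma=0\ \text{ on }\sigma,\qquad \nu_i^\sigma=-\kappa(i-i_0)^2\ \text{ on the path},\qquad \nu_i^\sigma=-R\ \text{ elsewhere.}$$

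We claim that

$$\Pi(\nu^\sigma+t\eta+\varepsilon)\in|\Delta|\qquad\text{whenever }t\ge0\text{ and }\|\varepsilon\|_\infty\le2.\tag{10}$$

Put $\ell_i=\nu_i^\sigma+t(i-i_0)$ and $M=\max_i\ell_i$, so that $M\ge\ell_{i_0}=0$. By (9), every index in the support of the point in (10) satisfies $\ell_i>M-5$.

If $t<5$, then $\ell_i\le-\kappa+5(N-1)=-5$ for $i\notin\sigma$, so the support lies in $\sigma$.

If $t\ge5$, indices $i<i_0$ have $\ell_i\le-5$ and are excluded. An index $i>i_0$ off the path is also excluded, because

$$\ell_i\le\frac{i-i_0}{N-i_0}\,\ell_N-\kappa N^2\le M-5.$$

Finally, if $a<b<c$ lie on the path, then $\ell_b$ exceeds a convex combination of $\ell_a$ and $\ell_c$ by $\kappa(b-a)(c-b)\ge5$. So $a$ and $c$ cannot both be in the support. The support is thus a vertex or an edge of the path, and (10) is proved.

Let $\lambda=(\lambda_{\sigma i})$ range over the unit simplex indexed by the pairs $i\in\sigma\in\Delta$. With $e_i$ the unit vectors of $\mathbb R^N$, put

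$$\lambda_\sigma=\sum_i\lambda_{\sigma i},\qquad t(\lambda)=1-\max_\sigma\lambda_\sigma,\qquad p(\lambda)=\sum_{\sigma,i}\lambda_{\sigma i}(\nu^\sigma+e_i)+C\,t(\lambda)\,\eta .$$

The points $\Pi(p(\lambda))$ make up exactly $|\Delta|$, for the following reasons.

- If $t(\lambda)\le1/R$, the sum in $p(\lambda)$ is within distance $2$ of some $\nu^\sigma$ in the maximum norm, and (10) applies.
- If $t(\lambda)>1/R$, then $p_N-p_i\ge Ct(\lambda)-R-1\ge1$ for all $i<N$, so $\Pi(p(\lambda))=e_N$.
- Any point $\xi$ of a face $\sigma$ equals $\Pi(\nu^\sigma+\xi)$, and $\nu^\sigma+\xi=p(\lambda)$ for some $\lambda$ with $\lambda_\sigma=1$.

It remains to construct the program. Its variables are $\xi\in\mathbb R^N$ and scalars $r_0$, $r_*$ and $r_\sigma$ for $\sigma\in\Delta$. Its parameters are $\tau$, $\beta_{\sigma i}$ and $\beta_j$. Let $h_j(\xi,\tau)$ run through the linear functions $0,-\xi_1,\dots,-\xi_N$ and $\pm(\sum_i\xi_i-\tau)$. Minimize $\frac12|x|^2+r_0+r_*+\sum_\sigma r_\sigma$ subject to

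$$\begin{aligned}
-\tau\langle\nu^\sigma+e_i,\xi\rangle+\beta_{\sigma i}&\le r_0+r_\sigma&&(i\in\sigma\in\Delta),\\
0&\le r_\sigma&&(\sigma\in\Delta),\\
C\tau\big(N\tau-\langle\eta,\xi\rangle\big)&\le\textstyle\sum_\sigma r_\sigma,\\
h_j(\xi,\tau)+\beta_j&\le r_*&&(\text{all }j).
\end{aligned}$$

The origin is optimal for $w=0$, and increasing all the $r$-variables verifies the constraint qualification. Each constraint in the first and last lines has a parameter of its own. So the only relation among the gradients is that those of the second line sum to that of the third.

Let $w'$ be the unit vector in the $\tau$-direction. The linear program in Proposition 2.1 has value $0$, and $T$ is the product of $\Sigma$ with a cone in the $r$-variables.

Denote the multipliers of the four lines by $\lambda,\mu,t,\omega$. Besides nonnegativity, the conditions on the first three are

$$\sum_\sigma\lambda_\sigma=1,\qquad \lambda_\sigma+\mu_\sigma+t=1\quad(\sigma\in\Delta).$$

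All other conditions, including the requirement $q\in D(w')$, involve only $\omega$. Fixing $q$ fixes $\lambda$ and $\omega$ and leaves $t\in[0,t(\lambda)]$ free. Since $N-\langle\eta,\xi'\rangle\ge0$ on $\Sigma$, we obtain, for $v'=0$,

$$\max_{y\in Y(q)}\Lambda_y(x')=\tfrac12|x'|^2-\langle p(\lambda),\xi'\rangle+CN\,t(\lambda)\qquad(x'\in T).$$

Hence $X(q)=(\Pi(p(\lambda)),0)$, and Proposition 2.1 gives $S'(w',0)=|\Delta|\times\{0\}$. ∎

## 4 Complexity Theorem

We turn to the cost of evaluating (2), and of testing the hypothesis of [13, Theorem 3.3] that $S'$ is single-valued. For a strongly convex program, that hypothesis is equivalent to B-differentiability of $S$ at the origin [13, Proposition 2.2]. B-differentiability means a first-order expansion whose leading term is continuous and positively homogeneous.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. It contains NP, and $\forall\mathbb R$ is the class of its complements. We use the fact that the following problem is $\exists\mathbb R$-complete:

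$$\text{given integer quadratic forms }g_1,\dots,g_M,\text{ decide whether }g(p):=\max_ig_i(p)<0\text{ for some }p.\tag{11}$$

Indeed, (11) includes the problem of finding points $p_1,\dots,p_l\in\mathbb R^2$ with prescribed nonzero signs of the determinants $\det(p_j-p_i,\,p_k-p_i)$. That problem is $\exists\mathbb R$-complete by Mnëv's theorem [14], [18].

**Theorem 4.1** *Consider strongly convex programs whose data are polynomials of degree at most two with rational coefficients.*

(a) *For rational $w',v',x'$, deciding whether $x'\in S'(w',v')$ is NP-complete, even for linearly constrained programs.*

(b) *For rational $w',v'$, deciding whether some $x'\in S'(w',v')$ has $x_1'>0$ is $\exists\mathbb R$-complete.*

(c) *Deciding whether $S$ is B-differentiable at the origin is $\forall\mathbb R$-complete, even for linearly constrained programs with $n=2$.*

**Proof.** In (a), a choice of cones turns (3) into a linear system, so the problem is in NP. System (3) also expresses the property in (b), and the existence of a direction in which $S'$ has two distinct elements, by existential formulas of polynomial size. Values of $S'$ are nonempty by Proposition 2.1, so all three upper bounds follow. For the lower bounds we use programs of the form (4).

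(a) It is NP-complete to decide, for positive integers $k_1,\dots,k_J$, whether $\sum_j\pm k_j=0$ for some choice of signs [12]. Take $\xi\in\mathbb R^2$ and $w=(\tau,\beta)$. Let the $j$th group of constraints be

$$0\le r_j,\qquad \pm(k_j\tau\xi_1+\beta_j)+\tau\xi_2-\tau^2\le r_j .$$

Put $w'=(1,0)$ and $v'=(0,J,0,\dots,0)$. By Proposition 2.2, $0\in S'(w',v')$ exactly when, for some $b$, the vector $(0,J)$ is a subgradient at $\xi=0$ of

$$\sum_j\max\{0,\ |k_j\xi_1+b_j|+\xi_2-1\}.$$

The subdifferential of the $j$th term is $\{0\}$ if $|b_j|<1$ and $\{(k_j\operatorname{sign}b_j,1)\}$ if $|b_j|>1$. If $|b_j|=1$, it is the segment joining these two points. The second coordinates can sum to $J$ only if every term contributes $(\pm k_j,1)$. Thus $0\in S'(w',v')$ exactly when the required signs exist.

(b) Given (11), choose an integer $C\ge0$ such that every $C|\cdot|^2+g_i$ is convex. Take $\xi=(\alpha,p)$ with $\alpha$ scalar, and $w=(\tau,\beta)$. Use the groups $\pm(\tau p_j-\beta_j)\le r_j$, together with the group

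$$C|p|^2-\tau\alpha\le r_0,\qquad C|p|^2+g_i(p)\le r_0\quad(i=1,\dots,M).$$

For $w'=(1,0)$ and $v'=0$, the function (5) is

$$\tfrac12\alpha^2+(C+\tfrac12)|p|^2+\max\{-\alpha,g(p)\}+\|p-b\|_1 .$$

For fixed $p$, the minimizing $\alpha$ is $0$ if $g(p)\ge0$, and it is positive otherwise. So if (11) has no solution, every element of $S'(w',0)$ has first coordinate $0$.

If (11) has a solution, homogeneity gives an arbitrarily small $b$ with $g(b)<0$. Near $p=0$, the terms other than $\|p-b\|_1$ have Lipschitz constant less than $1$ in $p$, uniformly in $\alpha$. By convexity, the minimizer then has $p=b$, and hence $\alpha>0$.

(c) Given (11), take $x=(\xi,r)\in\mathbb R^2$, $w=(\tau,\beta,p)$, and the single group of constraints

$$\pm\tau\xi+g_i(p)\le r,\qquad \pm\tau\xi+g_i(p)+\beta\le r\quad(i=1,\dots,M),\qquad \beta\le r .$$

Write $h(\xi)=|\tau'\xi|+g(p')$. For $\beta'<0$, $\beta'>0$ and $\beta'=0$, the maximum in (5) is, respectively,

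$$h,\qquad \max\{h,0\}+b,\qquad \max\{h,\ h+b,\ b\},$$

where $b$ is an arbitrary real number.

If (11) has no solution, then $h\ge0$, and each of these functions differs from $h$ by a constant. The minimizer of (5) does not depend on $b$, so $S'$ is single-valued.

If (11) has a solution, choose $p'$ with $g(p')=-2$, and take $\tau'=1$, $\beta'=0$ and $v'=(1,0)$. For $b=-2$, the function (5) is $\frac12\xi^2-\xi+|\xi|-2$, with minimizer $0$. For $b=0$, it is $\frac12\xi^2-\xi+\max\{|\xi|-2,0\}$, with minimizer $1$. So $S'$ is not single-valued.

Thus $S$ is B-differentiable at the origin if and only if (11) has no solution. ∎
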